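\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\clip}{clip}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{Sharp Exponent for Uniform Universality of Group Convolutional
Neural Networks Based on Growth of Representations}
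\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what it costs to extend the universality of group convolutional neural networks (GCNNs) from compact subsets of the group to the whole group. Sonoda, Ishikawa and Ikeda defined convolution through an arbitrary, possibly non-unitary, representation $T$ on a Hilbert space, and proved universality on compact subsets. We show that on every infinite finitely generated group, universality in the uniform norm forces $\|T_g\|$ to grow like the \emph{fourth root of the volume of balls}, up to logarithmic factors. Below this rate, one linear target defeats all networks with a given Lipschitz activation, at any width and depth and after any encoding of the input. At this rate, we construct a single representation whose depth-2 networks are uniformly universal. We also show that non-unitarity adds expressive power even without growth. On every countable group containing a free group of rank two, one convolution with $\sup_g\|T_g\|\le1+\delta$ produces a function that no unitary GCNN approximates better than zero does. This strengthens the non-unitarizability of these groups, and the construction gives an L-set that is not Sidon, which answers a question of Pisier.
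\end{abstract}

\section{Introduction}

Universality theorems for GCNNs are now available for many groups and architectures \cite{Yarotsky,KS,Pacini}. The theorem of Sonoda, Ishikawa and Ikeda \cite{SII} stands out for the generality of its convolution, which is built from any linear representation on any Hilbert space. They equip equivariant maps with the uniform norm over the whole group $G$, but their approximation error is controlled only on a compact window $L\subset G$.

In this study, we ask how far the theorem can be pushed toward $L=G$. The answer is governed by the feature that is particular to their formulation, namely that the representation may be non-unitary.

\paragraph{Convolution as a Matrix Coefficient.}
For a representation $T$ of $G$ on a Hilbert space $\calX$, the convolution and the depth-2 network of \cite{SII} are
\begin{align}\label{eq:net}
(a*_Tx)(g):=\iprod{T_{g^{-1}}x,a},\qquad
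F(x)(g)=\sum_{i=1}^n c_i\,\sigma\big((a_i*_Tx)(g)-b_i\big).
\end{align}
Let $G$ be discrete. A finitely supported signal $\xi$ on $G$ enters $\calX$ through a linear equivariant map, and every such map has the form $J_v\xi=\sum_u\xi(u)T_uv$ with $v\in\calX$. Then
\begin{align}
(a*_TJ_v\xi)(g)=\sum_u\xi(u)\,\psi(g^{-1}u),\qquad \psi(g):=\iprod{T_gv,a}.
\end{align}
This is an ordinary convolution, and $T$ determines which filters $\psi$ of infinite length are available.

\paragraph{From a Window to the Whole Group.}
If the signals are supported in a finite set $W$ and the window $L$ is finite, the regular representation suffices for every continuous equivariant target: apply \cite[Theorem~2]{SII} to the subspace $\RR^{L^{-1}W}$. We call $T$ \emph{uniformly universal} if it suffices with $L=G$ for all such targets with bounded outputs (Definition~\ref{dfn:uu}). Let $V(r)$ be the size of the ball of radius $r$ in $G$, and let $\omega_T(r)$ be the maximum of $\|T_g\|$ on this ball. For any non-polynomial Lipschitz activation, we prove that the slowest growth of a uniformly universal representation is
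\begin{align}
\omega_T(r)=V(r)^{1/4+o(1)}.
\end{align}
The exponent is the same for all infinite finitely generated groups, amenable or not.

\paragraph{Challenges and Contributions.}
A weighted $\ell^2$ space easily gives the exponent $1/2$. On free groups this is optimal for linear networks (Proposition~\ref{prop:half}), so no representation of slower growth contains all bounded filters. To reach $1/4$ (Theorem~\ref{thm:upper}), we multiply the desired filters by random signs, realize the scrambled filters in a triangular representation, and let the activation cancel the signs. The matching lower bound (Theorem~\ref{thm:lower}) shows that further layers, continuous width and nonlinear encoders cannot lower the exponent.

We then turn to bounded representations, and ask whether these at least can be replaced by unitary ones at the expense of width and depth. For groups containing a free group of rank two they cannot (Theorem~\ref{thm:gap}). Here it is not enough that a representation fails to be unitarizable, because we need a coefficient that stays away from all unitary coefficients in the uniform norm.

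\section{Notation and Basic Tools}

Groups are countable and discrete, with identity $e$. Hilbert spaces are real, complex ones are regarded as real, and `unitary' means isometric. We write $\RR[G]$ for the finitely supported functions on $G$, $\RR^W$ for those supported in $W$, and $(\lambda_g\xi)(u):=\xi(g^{-1}u)$.

\subsection{Growth of Groups and Representations}
Let $G$ be infinite, with a finite symmetric generating set and word length $|g|$. Put
\begin{align}
B_r:=\{g:|g|\le r\},\quad V(r):=|B_r|,\quad \kappa(r):=1+\log V(r),\quad
\omega_T(r):=\max_{g\in B_r}\|T_g\|.
\end{align}
Both $V$ and $\kappa$ are increasing and submultiplicative, $\kappa$ is also subadditive, and $V(r)\ge r+1$. If $G$ is listed by increasing length, its $i$-th element $u$ has $V(|u|)\ge i$. Hence
\begin{align}\label{eq:list}
\sum_{u\in B_r}\varphi(V(|u|))\le\sum_{i=1}^{V(r)}\varphi(i)\quad\text{for every decreasing }\varphi.
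\end{align}

\subsection{Coefficients and Thin Sets}
A \emph{coefficient} of $T$ is a function $g\mapsto\iprod{T_gv,a}$. The functions $a*_Tx$ are exactly the coefficients of the dual representation $g\mapsto T_{g^{-1}}^\top$, which has the same growth as $T$. The coefficients of unitary representations form a unital algebra, by direct sums and tensor products. Its uniform closure $\calE(G)$ is the \emph{Eberlein algebra} \cite{SS}.

A set $\Lambda\subset G$ is an \emph{L-set} if $\{(y,u):y^{-1}u\in\Lambda\}$ splits into a part with boundedly many points in each row and a part with boundedly many points in each column \cite{Pisier95}. It is \emph{Sidon} if $\sum|c_s|\le C\sup_\rho\|\sum c_s\rho_s\|$ for some $C$ and all finite sums over $\Lambda$, where $\rho$ runs over the unitary representations. The completely Sidon sets of \cite{Pisier17} are Sidon.

\subsection{Quoted Results}
Random signs are always uniform on $\{\pm1\}$ and independent.

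\paragraph{(F1) Random Matrices.}
Let each entry of an $n\times n$ matrix $M$ be a fixed number times one of a family of random signs, each sign occurring at most once in each row and column. If all rows and columns have Euclidean norm at most $\varsigma$, then
\begin{align}
\PP(\|M\|>t\varsigma)\le2n\exp(-t^2/2),\qquad \EE\|M\|\le\varsigma\sqrt{2\log(2n)}.
\end{align}
This is \cite[Theorem~4.1.1]{Tropp} for $M=\sum\tau_iA_i$, since $\sum A_iA_i^\top$ and $\sum A_i^\top A_i$ are diagonal.

\paragraph{(F2) Contraction.}
For random signs $\tau_i$, a bounded set $\calF\subset\RR^n$, and $1$-Lipschitz functions $\varphi_i$ vanishing at $0$, we have
$\EE\sup_{t\in\calF}|\sum\tau_i\varphi_i(t_i)|\le2\,\EE\sup_{t\in\calF}|\sum\tau_it_i|$ \cite[Theorem~4.12]{LT}.

\paragraph{(F3) Bounded Differences.}
If flipping the $i$-th random sign changes $Z$ by at most $c_i$, then $\PP(Z>\EE Z+t)\le\exp(-2t^2/\sum c_i^2)$ \cite{McD}.

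\paragraph{(F4) Fully-Connected Networks.}
For continuous non-polynomial $\sigma$, the functions $t\mapsto\sigma(\alpha\cdot t-b)$ span a dense subspace of $C(K)$ for every compact $K\subset\RR^n$ \cite{Leshno}.

\paragraph{(F5) Link Condition.}
Let a connected 2-complex be glued from copies of one Euclidean triangle. Give each edge of each vertex link the corresponding angle as its length. If all cycles in all links have length at least $2\pi$, then the universal cover is $\mathrm{CAT}(0)$. Its edges are geodesics, and the angle between two geodesics leaving a vertex is their distance in the link, truncated at $\pi$ \cite[Chapters I.7, II.4, II.5]{BH}.

\section{Networks and Targets on an Infinite Group}

\subsection{Deep and Continuous Networks}
The upper bound uses only the networks \eqref{eq:net}. The lower bounds apply to larger classes.

\begin{dfn}
The \emph{deep GCNNs} over $T$ form the smallest vector space of maps $\calX\to\RR^G$ that contains the constant $1$ and all maps $x\mapsto a*_Tx$, and is closed under pointwise application of $\sigma$. For Lipschitz $\sigma$, a \emph{continuous GCNN} is a map
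\begin{align}
S[\gamma](x)(g)=\int_{\calX\times\RR}\sigma\big((a*_Tx)(g)-b\big)\,\dd\gamma(a,b),
\end{align}
where $\gamma$ is a signed measure with $\int(1+\|a\|+|b|)^2\,\dd|\gamma|<\infty$.
\end{dfn}

Since $(a*_Tx)(gh)=((T_{h^{-1}}^\top a)*_Tx)(g)$, deep GCNNs are closed under right translation of the output. Thus they include any number of further convolution layers with finitely supported kernels. If $T$ is unitary and $\sigma$ is continuous, all their outputs lie in $\calE(G)$, by the Weierstrass theorem.

\subsection{Uniform Universality}
\begin{dfn}\label{dfn:uu}
A \emph{target} is a map $f:\RR[G]\to\ell^\infty(G)$ that satisfies $f(\lambda_g\xi)=\lambda_gf(\xi)$ and is norm continuous on $\RR^W$ for every finite $W$. We say that $T$ is \emph{uniformly universal} for $\sigma$ if for every target $f$, finite $W\subset G$, compact $K\subset\RR^W$ and $\eps>0$, there are $v\in\calX$ and a network $F$ of the form \eqref{eq:net} with
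\begin{align}
\sup_{\xi\in K}\ \sup_{g\in G}\big|f(\xi)(g)-F(J_v\xi)(g)\big|<\eps.
\end{align}
\end{dfn}

Every $\phi\in\ell^\infty(G)$ is the value at $\delta_e$ of the linear target $\xi\mapsto\sum_u\xi(u)\lambda_u\phi$.

\section{Main Results}

\subsection{Lower Bound on the Growth}
\begin{thm}[Main Theorem 1/3]\label{thm:lower}
Let $G$ be infinite and finitely generated, and let $\sigma$ be Lipschitz. Almost every $\phi\in\{\pm1\}^G$ has the following property. For every representation $T$ with
\begin{align}\label{eq:slow}
\liminf_{r\to\infty}\ \omega_T(r)^4\,\kappa(r)/V(r)=0,
\end{align}
every $x\in\calX$, and every deep or continuous GCNN $F$ over $T$,
\begin{align}
\sup_{g\in G}|F(x)(g)-\phi(g)|\ge1.
\end{align}
In particular, a uniformly universal $T$ satisfies $\omega_T(r)\ge c\,(V(r)/\kappa(r))^{1/4}$ for some $c>0$.
\end{thm}

See Appendix~\ref{sec:pf.lower} for the proof. The error $1$ is that of the zero network. Since $T$ and $x$ may depend on $\phi$, the bound holds after any encoding of the signal $\delta_e$, linear or not.

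\subsection{A Representation Attaining the Exponent}
\begin{thm}[Main Theorem 2/3]\label{thm:upper}
Every infinite finitely generated group has a representation $T$ on a separable Hilbert space that satisfies
\begin{align}
\omega_T(r)\le61\,V(r)^{1/4}\kappa(r)^{5/2},\qquad r\ge0,
\end{align}
and is uniformly universal for every continuous non-polynomial $\sigma$.
\end{thm}

See Appendix~\ref{sec:pf.upper} for the proof. It uses both the freedom to choose $v$ and the nonlinearity of $\sigma$. The next statement, proved in Appendix~\ref{sec:pf.half}, shows that neither can be dropped.

\begin{prop}\label{prop:half}
Let $G$ be infinite and finitely generated.
\begin{enumerate}
\item[(i)] Let $\sigma$ be Lipschitz and non-polynomial. If one $v$ serves for all $f,K,\eps$ in Definition~\ref{dfn:uu}, then $\omega_T(r)\ge cV(r)^{1/2}$ for some $c>0$. Such a pair $(T,v)$ exists with $\omega_T(r)\le V(r)^{1/2}\kappa(r)$.
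\item[(ii)] Let $G$ be free of rank at least two, with its standard generators. If $T$ approximates all linear targets as in Definition~\ref{dfn:uu} with $\sigma(t)=t$, then $\omega_T(r)\ge cV(r)^{1/2}$ for some $c>0$.
\end{enumerate}
\end{prop}

\subsection{Nearly Unitary versus Unitary Networks}
\begin{thm}[Main Theorem 3/3]\label{thm:gap}\leavevmode
\begin{enumerate}
\item[(i)] There are a countable group $\Gamma$ and an L-set $\Lambda\subset\Gamma$ that is not Sidon. For every $\delta>0$, every bounded function supported on $\Lambda$ equals $a*_Tx$ for some $T$ with $\sup_g\|T_g\|\le1+\delta$. However, some $\tau:\Lambda\to\{\pm1\}$ satisfies $\sup_\Lambda|\psi-\tau|\ge1$ for all $\psi\in\calE(\Gamma)$.
\item[(ii)] Let $G$ be a countable group containing a free group of rank two. There is $\phi:G\to\{0,\pm1\}$ that, for every $\delta>0$, equals $a*_Tx$ for some $T$ with $\sup_g\|T_g\|\le1+\delta$, and that has uniform distance $1$ from $\calE(G)$.
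\end{enumerate}
\end{thm}

See Appendix~\ref{sec:pf.gap} for the proof. Consequently, every deep GCNN over every unitary representation, with any continuous activation, misses this single convolution by at least $1$. Some hypothesis on $G$ is needed, because bounded representations of amenable groups are similar to unitary ones \cite{PisierBook}.

\section{Examples}
Throughout this section, $\sigma$ is the ReLU.

\subsection{Sequences and Images}
\begin{ex}[State-space layers]
For $G=\ZZ$, a representation is an invertible operator $A$, and the filters are $\psi(n)=\iprod{A^nv,a}$. A uniformly universal $A$ with $\|A^{\pm n}\|=O(n^\alpha)$ exists if $\alpha>1/4$ and does not exist if $\alpha<1/4$. If the input vector $v$ is frozen, the critical exponent is $1/2$.
\end{ex}

\begin{ex}[Images on an unbounded canvas]
For $G=\ZZ^d$, or any crystallographic group of $\RR^d$, we have $V(r)\asymp r^d$. The critical growth is $r^{d/4}$, which is $\sqrt r$ for planar images.
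\end{ex}

\subsection{Signals on Trees}
\begin{ex}
For the free group of rank $k\ge2$, we have $V(r)\asymp(2k-1)^r$. The least possible value of $\lim_r\omega_T(r)^{1/r}$ is exactly $(2k-1)^{1/4}$. Without the activation, the linear targets alone require $(2k-1)^{1/2}$.
\end{ex}

\section{Discussion}

\subsection{Related Works}

\paragraph{Universality of GCNNs.}
Yarotsky \cite{Yarotsky} and Kumagai and Sannai \cite{KS} treat noncompact groups acting on fixed function spaces. Sonoda et al.\ \cite{SGXII} extend ridgelet analysis to infinite-dimensional inputs. We know of no earlier bound on the growth that a representation needs for universality. The layer-by-layer estimate in the proof of Theorem~\ref{thm:lower} follows Bartlett and Mendelson \cite{BM}.

\paragraph{Coefficients of Non-Unitary Representations.}
The factorization of $\iprod{T_{gh}v,a}$ at the cost $\|T_g\|\|T_h\|$ is classical; see Peller \cite{Peller} and Pisier \cite{PisierBook}. Triangular representations built from a split kernel are due to Bo\.zejko and Fendler \cite{BF}, and Lemma~\ref{lem:split} is a weighted form of their construction. Steenstrup \cite{Steenstrup} realizes Herz--Schur multipliers as coefficients of unbounded representations, with growth $V(r)^{1/2+\eps}$ on free groups. The Hadamard chain in Proposition~\ref{prop:half}(ii) goes back to Bohnenblust and Hille \cite{BoH}. Our additions are the exponent $1/4$ and the use of the activation to attain it.

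\paragraph{Unitarizability and the Eberlein Algebra.}
Free groups have long been known to be non-unitarizable \cite{PisierBook}, and a recent preprint proves this for all nonamenable discrete groups \cite{OAI}. Such results do not by themselves give Theorem~\ref{thm:gap}. For instance, a coefficient that vanishes at infinity lies in $\calE(G)$ whatever representation it comes from. Rudin \cite{Rudin} found weakly almost periodic functions outside $\calE(\ZZ)$, but by amenability these are not coefficients of bounded Hilbert space representations. Ben Yaacov, Ibarluc\'ia and Tsankov \cite{BIT} obtained such functions on the automorphism group of a Hrushovski structure, which suggested to us the use of sparse graphs. Constraining unitary representations by placing expanding graphs in the relations is an idea of Gromov \cite{Gromov} and \.Zuk \cite{Zuk}. Pisier \cite[\S6]{Pisier17} pointed out that no example was at hand of an L-set that is not completely Sidon. Theorem~\ref{thm:gap}(i) supplies one that is not even Sidon.

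\subsection{Review of Assumptions}

\paragraph{Group $G$.}
We determine the exponent only for finitely generated groups, and make no claim for Lie groups such as $\mathrm{E}(n)$. We do not know whether Theorem~\ref{thm:gap}(ii) holds for all nonamenable countable groups.

\paragraph{Targets.}
In \cite{SII}, a target is assumed to be a function of the $m$ convolutions with a basis of a fixed subspace $\calX_m$. Our targets are specified independently of $T$, and the issue is whether finitely many convolutions can carry them.

\paragraph{Growth and Architecture.}
A factor $\kappa(r)^{11/4}$ separates our two bounds. The lower bound assumes a Lipschitz activation, so it does not cover higher powers of the ReLU. The upper bound gives no estimate of the width.

\appendix
\section{Proofs}

\subsection{Theorem~\ref{thm:lower}}\label{sec:pf.lower}
\begin{proof}
Let $(\phi(z))_{z\in G}$ be random signs. Given $r$, put $N:=V(r)$, and let $\mu$ be the law of $y^{-1}u$ for independent uniform $y,u\in B_r$. Its support is $B_{2r}$, and $\mu(z)\le1/N$. For a bounded set $\calF\subset\RR^{B_{2r}}$, put
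\begin{align}
\Rad(\calF):=\EE\sup_{\psi\in\calF}\Big|\sum_z\mu(z)\phi(z)\psi(z)\Big|.
\end{align}
This quantity is subadditive under unions and is unchanged by taking the closed absolutely convex hull. If $\varphi(0)=0$, then (F2), applied to the functions $t\mapsto\mu(z)\varphi(t/\mu(z))$, gives $\Rad(\varphi\circ\calF)\le2\lip(\varphi)\Rad(\calF)$.

\paragraph{Step 1 (One convolution).}
For $A\ge1$, let $\calF_0(r,A)$ consist of all $\psi$ such that the matrix $(\psi(y^{-1}u))_{y,u\in B_r}$ has trace norm at most $AN$. This set is compact and absolutely convex, and it contains the constant $1$. We have
\begin{align}
(a*_Tx)(y^{-1}u)=\iprod{T_yx,\,T_{u^{-1}}^\top a}.
\end{align}
So the matrix of $a*_Tx$ is a product of two operators with Hilbert--Schmidt norms at most $\sqrt N\omega_T(r)\|x\|$ and $\sqrt N\omega_T(r)\|a\|$. Hence $(a*_Tx)|_{B_{2r}}\in\|a\|\|x\|\calF_0(r,A)$ whenever $A\ge\omega_T(r)^2$. Trace duality and (F1), applied to $M:=(\phi(y^{-1}u))_{y,u\in B_r}$, give
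\begin{align}
\Rad(\calF_0)\le N^{-2}\cdot AN\cdot\EE\|M\|\le A\sqrt{2\kappa(r)/N}.
\end{align}

\paragraph{Step 2 (Depth and width).}
Put $\sigma_0:=\sigma-\sigma(0)$. Let $\calF_{k+1}$ be the closed absolutely convex hull of $\calF_k$ and all functions $4^{-j}\sigma_0(2^j\psi)$ with $\psi\in\calF_k$ and $j=0,1,\dots$. The $j$-th map has Lipschitz constant $2^{-j}\lip(\sigma)$, so
\begin{align}
\Rad(\calF_{k+1})\le(1+4\lip(\sigma))\,\Rad(\calF_k).
\end{align}
If $\psi\in m\calF_k$, choose $j\ge0$ with $m\le2^j\le2(1+m)$. Then
\begin{align}\label{eq:layer}
\sigma\circ\psi\in\big(|\sigma(0)|+4(1+m)^2\big)\calF_{k+1}.
\end{align}
It follows that for each network $F$ and each $x$ there are integers $k,m$ such that
\begin{align}\label{eq:member}
F(x)|_{B_{2r}}\in m\calF_k(r,A)\quad\text{for all } r \text{ and all } A\ge\max\{1,\omega_T(r)^2\}.
\end{align}
For deep GCNNs this is induction on the construction of $F$. For continuous GCNNs, apply \eqref{eq:layer} to $a*_Tx-b\in(\|a\|\|x\|+|b|)\calF_0$ and integrate, using the moment condition on $\gamma$.

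\paragraph{Step 3 (One target for all networks).}
Let $\clip$ denote truncation to $[-1,1]$. Fix positive integers $k,m,p$, and put $A_r:=p^{-1}\sqrt{N/\kappa(r)}$, which is at least $1$ for large $r$. For such $r$, define
\begin{align}
Z_r:=\sup_{\psi\in m\calF_k(r,A_r)}\Big|\sum_z\mu(z)\phi(z)\clip(\psi(z))\Big|.
\end{align}
Steps 1 and 2 give $\EE Z_r\le C_{k,m}/p$ with $C_{k,m}:=3m(1+4\lip(\sigma))^k$. Flipping $\phi(z)$ changes $Z_r$ by at most $2\mu(z)$, and $\sum_z\mu(z)^2\le1/N$. By (F3),
\begin{align}
\PP\big(Z_r>(C_{k,m}+1)/p\big)\le\exp\big(-V(r)/(2p^2)\big),
\end{align}
which is summable in $r$. So almost surely, for all $k,m,p$, we have $Z_r\le(C_{k,m}+1)/p$ for all large $r$.

Fix such a $\phi$. Suppose that $T$ satisfies \eqref{eq:slow} and that $\|F(x)-\phi\|_\infty\le1-\eta$ with $\eta>0$. Then $\phi\cdot\clip(F(x))\ge\eta$ everywhere. Take $k,m$ from \eqref{eq:member}. For each $p$, there are infinitely many $r$ with $\omega_T(r)^2\le A_r$, and for these $Z_r\ge\eta$. Thus $\eta\le(C_{k,m}+1)/p$ for all $p$, a contradiction.
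\end{proof}

\subsection{Theorem~\ref{thm:upper}}\label{sec:pf.upper}

\begin{lem}\label{lem:split}
Let $G$ act on a countable set $\Omega$, and let $o\in\Omega$. Let $w:\Omega\to(0,\infty)$ satisfy $w(gu)\le c(g)w(u)$, where $c(g)=c(g^{-1})$. Let $I=X+X'$ be a matrix on $\Omega\times\Omega$ such that the columns of $X$ and the rows of $X'$ are finitely supported. Put
\begin{align}
D_g(y,u):=X(y,gu)-X(g^{-1}y,u),
\end{align}
and assume that the matrix $\big(D_g(y,u)/(w(y)w(u))\big)$ has finite norm $d(g)$ on $\ell^2(\Omega)$ for every $g$. Then $g\mapsto I(o,go)$ is a coefficient of a separable representation with $\|T_g\|\le c(g)+d(g)$.
\end{lem}
\begin{proof}
Put $\calH_\pm:=\ell^2(\Omega,w^{\pm2})$. Translation $\lambda_g$ has norm at most $c(g)$ on both spaces, and $D_g:\calH_+\to\calH_-$ has norm $d(g)$. On finitely supported functions $D_g=X\lambda_g-\lambda_gX$, so $D_{gh}=D_g\lambda_h+\lambda_gD_h$. Therefore
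\begin{align}
T_g(\zeta,\xi):=(\lambda_g\zeta+D_g\xi,\ \lambda_g\xi)
\end{align}
is a representation on $\calH_-\oplus\calH_+$ with the stated bound. For $v:=(X\delta_o,\delta_o)$ we get $T_gv=(X\delta_{go},\delta_{go})$. Let $a$ represent the bounded functional $(\zeta,\xi)\mapsto\zeta(o)+\sum_uX'(o,u)\xi(u)$. Then $\iprod{T_gv,a}=X(o,go)+X'(o,go)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]\leavevmode

\paragraph{Step 1 (The representation).}
Let $\Psi$ be the countable set of finitely supported $\psi:G\to\ZZ$ with $|\psi(z)|\le\kappa(|z|)$. For $\psi\in\Psi$, consider the data $\Omega=G$, $o=e$, and
\begin{align}
w(u)=c(u):=V(|u|)^{1/4}\kappa(|u|),\quad I(y,u):=\psi(y^{-1}u),\quad X(y,u):=I(y,u)1_{|y|<|u|}.
\end{align}
Call $\psi$ \emph{admissible} if $d(g)\le60\,V(|g|)^{1/4}\kappa(|g|)^{5/2}$ for all $g$. In this case Lemma~\ref{lem:split} gives $\psi(g)=\iprod{T^\psi_gv,a}$, where $T^\psi$ obeys the bound of the theorem. Since $w(e)=1$, $X\delta_e=0$ and $X'(e,\cdot)=\psi(e)\delta_e$, we have $\|v\|=1$ and $\|a\|\le\sqrt2$.

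Let $T$ be the direct sum of countably many copies of each $T^\psi$ with $\psi$ admissible. It is separable and obeys the same bound. Since $T\cong T^{\oplus n}$, any finitely many coefficients of $T$ can be written with a common vector $v$.

\paragraph{Step 2 (Random signs).}
We claim that for $h\in\Psi$ and random signs $(\tau(z))_{z\in G}$, the function $\psi=\tau h$ is admissible with probability greater than $2/3$.

For $j\ge0$, put $\Sigma_j:=\{z:2^j\le\kappa(|z|)<2^{j+1}\}$. These finite sets partition $G$. The union $U_j:=\Sigma_0\cup\dots\cup\Sigma_j$ is a ball, so $2|U_j|\le\exp(2^{j+1})$. Fix $g$, and put $r:=|g|$. We have
\begin{align}
D_g(y,u)=\psi(y^{-1}gu)\big(1_{|y|<|gu|}-1_{|g^{-1}y|<|u|}\big),
\end{align}
which vanishes unless $\big||y|-|u|\big|\le r$. Write the matrix $\big(D_g(y,u)/(w(y)w(u))\big)$ as $\sum_jM_j$, where $M_j$ keeps the entries for which the longer of $y,u$ lies in $\Sigma_j$. Then $M_j$ is supported in $U_j\times U_j$, and each sign occurs at most once in each row and column.

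For a nonzero entry of $M_j$, put $\theta:=\kappa(\max\{|y|,|u|\})\ge2^j$. Subadditivity and submultiplicativity of $\kappa$ give
\begin{align}
|\psi(y^{-1}gu)|\le2\theta+\kappa(r)\le3\theta\kappa(r),\qquad
\kappa(|y|)\kappa(|u|)\ge\theta^2/\kappa(r).
\end{align}
Hence $|M_j(y,u)|\le3\cdot2^{-j}\kappa(r)^2\,V(|y|)^{-1/4}V(|u|)^{-1/4}$. By \eqref{eq:list},
\begin{align}
V(|y|)^{-1/2}\sum_{|u|\le|y|+r}V(|u|)^{-1/2}
\le2\left(\frac{V(|y|+r)}{V(|y|)}\right)^{1/2}\le2V(r)^{1/2}.
\end{align}
So all rows of $M_j$, and likewise all columns, have norm at most $\varsigma_j:=5\cdot2^{-j}\kappa(r)^2V(r)^{1/4}$. With $t_j^2:=12\cdot2^j\kappa(r)$, (F1) gives
\begin{align}
\PP(\|M_j\|>t_j\varsigma_j)\le\exp\big(2^{j+1}-6\cdot2^j\kappa(r)\big)\le\exp\big(-4\cdot2^j\kappa(r)\big).
\end{align}
The sum over $j$ is at most $2\exp(-4)V(r)^{-4}$. By \eqref{eq:list}, the further sum over $g$ is less than $1/3$. Outside these events, every $g$ satisfies
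\begin{align}
d(g)\le\sum_jt_j\varsigma_j=\frac{5\sqrt{12}}{1-2^{-1/2}}\,V(r)^{1/4}\kappa(r)^{5/2}\le60\,V(r)^{1/4}\kappa(r)^{5/2},
\end{align}
which proves the claim.

\paragraph{Step 3 (Three filters for each set).}
Let $E\subset G$, and put $h_j:=2^j1_{E\cap\Sigma_j}\in\Psi$. If $\tau^1,\tau^2$ are independent families of random signs, then $\tau^3:=\tau^1\tau^2$ is also a family of random signs. By Step 2, for each $j$ we can fix signs with $\tau_j^1\tau_j^2\tau_j^3=1$ such that all three functions $\tau_j^ih_j$ are admissible. Put
\begin{align}
\psi_E^i:=\sum_j2^{-j}\tau_j^ih_j,\qquad i=1,2,3.
\end{align}
Each $\psi_E^i$ is a coefficient of $T$: multiply the two vectors that Step 1 gives for $\tau_j^ih_j$ by $2^{-j/2}$, and use a different summand of $T$ for each $j$. Moreover, $|\psi_E^i|=1_E$ and $\psi_E^1\psi_E^2\psi_E^3=1_E$.

\paragraph{Step 4 (Cancelling the signs).}
Fix $f,W,K,\eps$. Identify $C(K;\ell^\infty(G))$ with $C(K\times\beta G)$, where $\beta G$ is the space of ultrafilters on $G$. For bounded $\psi$, put
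\begin{align}
\Phi_\psi(\xi,g):=\sum_{u\in W}\xi(u)\psi(gu),\qquad
\tilde f(\xi,g):=f(\xi)(g^{-1})=f(\lambda_g\xi)(e).
\end{align}
Both belong to this space. Let $\calA$ be the closed unital subalgebra generated by the $\Phi_\psi$ with $\psi$ a bounded coefficient of $T$.

If $E$ meets each translate $gW$ at most once, then Step 3 gives $\Phi_{\psi_E^1}\Phi_{\psi_E^2}\Phi_{\psi_E^3}=\Phi_{1_E}^3$. Taking the real cube root, we get $\Phi_{1_E}\in\calA$. For any finite $W'$, the graph that joins distinct points of a common translate $gW'$ has bounded degree, so it has a proper coloring with finitely many colors. Taking $W'=W$ and splitting $E$ by color, we get $\Phi_{1_E}\in\calA$ for every $E\subset G$.

\paragraph{Step 5 (Approximation).}
For $p\in\beta G$, let $pu$ be its image under right multiplication by $u$. The points $pu$, $u\in G$, are distinct. Indeed, for $W'=\{u,u'\}$ the colors of $gu$ and $gu'$ differ for every $g$, and so do their limits along $p$.

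Suppose that $\calA$ does not separate $(\xi,p)$ from $(\xi',p')$. Since $\Phi_{1_E}(\xi,p)=\sum_u\xi(u)1_{E\in pu}$ for every $E$, we obtain
\begin{align}
\sum_u\xi(u)\delta_{pu}=\sum_u\xi'(u)\delta_{p'u}
\end{align}
as measures on $\beta G$. If this measure is zero, then $\xi=\xi'=0$, and $\tilde f$ equals $f(0)(e)$ at both points. Otherwise, comparing atoms gives $p'=pt$ and $\xi=\lambda_t\xi'$ for some $t\in G$. Then $\tilde f(\xi',gt)=\tilde f(\xi,g)$ for all $g$, and so $\tilde f(\xi',p')=\tilde f(\xi,p)$.

By the Stone--Weierstrass theorem, $\tilde f\in\calA$. Thus $\tilde f$ is within $\eps/2$ of a polynomial in $\Phi_{\psi_1},\dots,\Phi_{\psi_n}$, for bounded coefficients $\psi_i(g)=\iprod{T_gv,a_i}$ with a common $v$. These $n$ functions are bounded, so (F4) replaces the polynomial by a depth-2 network with error less than $\eps/2$. Finally,
\begin{align}
\sum_i\alpha_i\Phi_{\psi_i}(\xi,g)=\Big(\Big(\sum_i\alpha_ia_i\Big)*_TJ_v\xi\Big)(g^{-1}),
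\end{align}
so this network has the form \eqref{eq:net}.
\end{proof}

\subsection{Proposition~\ref{prop:half}}\label{sec:pf.half}
\begin{proof}
(i) Repeat Appendix~\ref{sec:pf.lower} with $\mu$ uniform on $B_r$ and
$\calF_0:=\{(a*_Tv)|_{B_r}-b:\|a\|\le1,\ |b|\le1\}$. Orthogonality of the signs gives
\begin{align}
\Rad(\calF_0)\le(\omega_T(r)\|v\|+1)/\sqrt{V(r)}.
\end{align}
Suppose that $\liminf_r\omega_T(r)^2/V(r)=0$. Then $\liminf_r\EE Z_r=0$ for all $k,m$. By Fatou's lemma, almost surely $\liminf_rZ_r=0$ for all $k,m$. As in Step 3 there, $\|F(v)-\phi\|_\infty\ge1$ for every network $F$, so $v$ fails for a linear target.

Conversely, put $w(u):=V(|u|)^{1/2}\kappa(|u|)$, let $T$ be translation on $\ell^2(G,w^2)$, and let $v:=\delta_e$. Then $\|T_g\|\le w(g)$. By \eqref{eq:list}, $\sum_uw(u)^{-2}<\infty$. So every bounded $\psi$ equals $\iprod{T_gv,a}$ with $a=\psi/w^2$, and Step 5 of Appendix~\ref{sec:pf.upper} applies with this $v$.

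(ii) Let $T'$ be the direct sum of the dual of $T$ and the trivial representation, so that $\omega_{T'}=\omega_T$. By assumption, every bounded function is within $1/2$ of a coefficient of $T'$.

Fix $r\ge3$. Choose distinct reduced words $u_1,\dots,u_N$ of length $r$ that begin and end with the first generator, where $N$ is a power of two and $N\ge c'V(r)$ with $c'>0$ independent of $r$. All products $u_{i_1}\cdots u_{i_d}$ are distinct. Let $H$ be an $N\times N$ Hadamard matrix, and put
\begin{align}
\phi(u_{i_1}\cdots u_{i_d}):=H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{d-1}i_d},\qquad d\ge2,
\end{align}
with $\phi:=0$ elsewhere. Take $v,a$ with $|\iprod{T'_gv,a}-\phi(g)|\le1/2$ for all $g$. Let $\Delta:=\mathrm{diag}(T'_{u_1},\dots,T'_{u_N})$, $\mathbf v:=(v,\dots,v)$ and $\mathbf a:=(a,\dots,a)$. Summing $\phi(g)\iprod{T'_gv,a}\ge1/2$ over all products of $d$ words gives
\begin{align}
\tfrac12N^d\le\big\langle\Delta\big((H\otimes\mathrm{Id})\Delta\big)^{d-1}\mathbf v,\mathbf a\big\rangle
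\le N^{(d+1)/2}\,\omega_T(r)^d\,\|v\|\|a\|.
\end{align}
Taking $d$-th roots and letting $d\to\infty$ yields $\omega_T(r)\ge\sqrt N$.
\end{proof}

\subsection{Theorem~\ref{thm:gap}}\label{sec:pf.gap}
\begin{proof}
We build a set $\Lambda$ whose bipartite Cayley graph is sparse, while most quotients $s^{-1}t$ within each finite block of $\Lambda$ are edges of a graph of large degree.

\paragraph{Step 1 (A labelled graph).}
For a prime $q$, put $\Lambda_q:=\FF_q^2$, and order $\FF_q$ as $0<1<\dots<q-1$. Let $Y_q$ be the following bipartite graph on two copies of $\FF_q^3$. For each $s=(s_1,s_2)$ and $t=(t_1,t_2)$ in $\Lambda_q$ with $t_1<s_1$, put $k:=s_2+t_2-s_1t_1$, and join
\begin{align}
P(s,t):=(k,t_1,s_2)\ \text{in the first copy}\quad\text{to}\quad Q(s,t):=(k,s_1,t_2)\ \text{in the second.}
\end{align}
This graph has three properties.
\begin{enumerate}
\item[(Y1)] It is simple and has girth at least $6$. Indeed, $(P,Q)$ determines $(s,t)$. Adjacent vertices have the form $(k,\alpha,\beta)$ and $(k,\alpha',\beta')$ with $\beta+\beta'=k+\alpha\alpha'$. This is incidence of points and lines in an affine plane, so there is no $4$-cycle.
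\item[(Y2)] An edge is determined by $(P,s_1)$, and also by $(Q,t_1)$. In particular, degrees are at most $q$.
\item[(Y3)] An edge is determined by $(Q,s)$, because $s_1\ne0$ and $t_1=(s_2+t_2-k)/s_1$.
\end{enumerate}
For signs $\tau$ on $\Lambda_q$, let $M_q$ be the $q^3\times q^3$ matrix with entries $\tau(s)\tau(t)$ at $(P(s,t),Q(s,t))$ and zero elsewhere. Let $R$ be a uniformly random subset of $\Lambda_q$, and let $M_{q,R}$ keep the entries with $s\in R$ and $t\notin R$. Then $M_q=4\,\EE_RM_{q,R}$. Take $\tau$ random, and condition on $R$ and on the signs outside $R$. By (Y2) and (Y3), (F1) applies to $M_{q,R}$ with $\varsigma=\sqrt q$. So we can fix $\tau$ with
\begin{align}\label{eq:Mq}
\|M_q\|\le4\sqrt{2q\log(2q^3)}.
\end{align}
Let $\Lambda$ and $Y$ be the disjoint unions of the $\Lambda_q$ and the $Y_q$ over all primes. This defines $\tau:\Lambda\to\{\pm1\}$.

\paragraph{Step 2 (The group).}
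Form a 2-complex with three vertices $o_0,o_1,o_2$. It has an edge $s$ from $o_0$ to $o_1$ for each $s\in\Lambda$, an edge $y_P$ from $o_2$ to $o_1$ for each vertex $P$ of $Y$, and an edge $z_{st}$ from $o_2$ to $o_0$ for each edge $(s,t)$ of $Y$. For each edge $(s,t)$ of $Y$, attach two triangles expressing
\begin{align}\label{eq:rel}
z_{st}\,s=y_{P(s,t)},\qquad z_{st}\,t=y_{Q(s,t)}.
\end{align}
Make all triangles congruent, with angles $\pi/3$, $\pi/2$, $\pi/6$ at $o_0,o_1,o_2$. The links are as follows.
\begin{itemize}
\item At $o_0$, the link is the subdivision of a simple graph on $\Lambda$, so its cycles have at least $6$ edges.
\item At $o_1$, the link is bipartite between the $s$ and the $y_P$. It is simple by (Y2), so its cycles have at least $4$ edges.
\item At $o_2$, the link is the subdivision of $Y$, so its cycles have at least $12$ edges by (Y1).
\end{itemize}
By (F5), the universal cover is $\mathrm{CAT}(0)$. Let $\Gamma$ be its deck group, which is countable, and fix lifts $\tilde o_i$ of the vertices. To an edge $\alpha$ from $o_i$ to $o_j$, associate the element of $\Gamma$, again written $\alpha$, such that the lift starting at $\tilde o_i$ ends at $\alpha\tilde o_j$. Then \eqref{eq:rel} holds in $\Gamma$. Geodesics are unique, so distinct $s\in\Lambda$ give distinct elements, and we regard $\Lambda$ as a subset of $\Gamma$.

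\paragraph{Step 3 ($\Lambda$ is an L-set).}
The lifts of the edges $s\in\Lambda$ form a graph in which $y\tilde o_0$ is adjacent to $u\tilde o_1$ exactly when $y^{-1}u\in\Lambda$. We claim that every finite subgraph with at least two vertices has a vertex of degree at most $2$.

Fix a vertex $p$ of the subgraph, and let $x$ be a vertex of it farthest from $p$ in the $\mathrm{CAT}(0)$ metric $\varrho$. Any neighbor $x'$ of $x$ in the subgraph satisfies
\begin{align}
\varrho(p,x)^2\ge\varrho(p,x')^2\ge\varrho(p,x)^2+\varrho(x,x')^2-2\varrho(p,x)\varrho(x,x')\cos\angle_x(p,x')
\end{align}
by the $\mathrm{CAT}(0)$ law of cosines. Thus $\angle_x(p,x')<\pi/2$, and the directions to all such neighbors lie in one open ball of radius $\pi/2$ in the link of $x$. If $x$ lies over $o_1$, the directions labelled by $\Lambda$ are at least $\pi$ apart, so the ball contains at most one. If $x$ lies over $o_0$, the link is a metric graph on $\Lambda$ with edges of length $2\pi/3$. The ball then contains at most the two ends of an edge through its center. This proves the claim.

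Removing such vertices one by one, we assign each edge of a finite subgraph to one of its ends so that no vertex receives more than two edges. By compactness, the whole graph has such an assignment. Hence $\Lambda$ is an L-set.

\paragraph{Step 4 (Nearly unitary representations).}
Let $h$ be supported on $\Lambda$. After scaling, assume $\|h\|_\infty\le\delta/4$. Apply Lemma~\ref{lem:split} with $\Omega=\Gamma$, $o=e$, $w=c=1$ and $I(y,u):=h(y^{-1}u)$. Let $X$ keep the entries whose edge is assigned to $u\tilde o_1$. Each column of $X$ and each row of $X'$ has at most two nonzero entries. Since $I(y,gu)=I(g^{-1}y,u)$,
\begin{align}
D_g(y,u)=X(y,gu)-X(g^{-1}y,u)=X'(g^{-1}y,u)-X'(y,gu).
\end{align}
So all absolute row and column sums of $D_g$ are at most $\delta$, and Schur's test gives $d(g)\le\delta$. Thus $h$ is a coefficient of a representation bounded by $1+\delta$. Passing to the dual writes $h$ as a convolution.

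\paragraph{Step 5 (Unitary representations).}
Let $\rho$ be a unitary representation of $\Gamma$, and let $\|v\|=1$. Applying the isometry $\rho_{z_{st}}$ and using \eqref{eq:rel}, we get
\begin{align}
\iprod{\rho_sv,\rho_tv}=\iprod{\rho_{y_{P(s,t)}}v,\ \rho_{y_{Q(s,t)}}v}\qquad(s,t\in\Lambda_q,\ t_1<s_1).
\end{align}
There are $q^3$ pairs with $s_1=t_1$, and each side of $Y_q$ has $q^3$ vertices. Expanding the square and using \eqref{eq:Mq},
\begin{align}\label{eq:small}
\Big\|\frac1{q^2}\sum_{s\in\Lambda_q}\tau(s)\rho_sv\Big\|^2\le\frac{q^3+2q^3\|M_q\|}{q^4}=O\Big(\sqrt{\frac{\log q}{q}}\Big)
\end{align}
uniformly in $\rho$ and $v$. Hence $\Lambda$ is not Sidon. Moreover, $q^{-2}\sum_{s\in\Lambda_q}\tau(s)\psi(s)\to0$ for every unitary coefficient $\psi$, and so for every $\psi\in\calE(\Gamma)$. If $\sup_\Lambda|\psi-\tau|\le1-\eta$ with $\eta>0$, all these averages would be at least $\eta$. This proves (i).

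\paragraph{Step 6 (Groups containing a free group).}
Now $G$ contains a free subgroup $H$ of countably infinite rank, so $\Gamma=H/N$ for a normal subgroup $N$ of $H$. Extend $\tau$ by zero to $\Gamma$. Put $\phi(g):=\tau(gN)$ for $g\in H$, and $\phi:=0$ outside $H$. Then $\phi$ is invariant under left and right multiplication by $N$.

The matrix $I(yN,uN):=\phi(y^{-1}u)$ on $\Omega=G/N$ is well defined and $G$-invariant. Its support is a disjoint union of copies of the graph of Step 3, one for each left coset of $H$. So Step 4 applies with $o=N$, and writes $\phi$ as a convolution for a representation of $G$ bounded by $1+\delta$.

Suppose that $|\iprod{\rho_gv,a}-\phi(g)|\le1-\eta$ for all $g\in G$, where $\rho$ is unitary and $\eta>0$. Since $\phi(gn)=\phi(g)$ for $n\in N$, the bound persists when $v$ is replaced by any point of the closed convex hull of $\rho_Nv$. The point of least norm in this hull is fixed by $N$. The $N$-fixed vectors form an $H$-invariant subspace, which carries a unitary representation of $\Gamma$. We obtain a unitary coefficient of $\Gamma$ within $1-\eta$ of $\tau$, contrary to (i). So the distance from $\phi$ to $\calE(G)$ is at least $1$, and the zero function attains it.
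\end{proof}

\end{document}
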